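# Monotone Precision and Class Imbalance: The Label Complexity of Record Matching Packages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many labels are needed to learn a record matching package of largest recall under a precision constraint. If one pair in $B$ is a match, uniform sampling needs about $B$ labels, and in the worst case so does active learning. The algorithms of Arasu, Götz and Kaushik assume that tightening a package does not lower its precision. We determine how much this assumption saves.

Suppose that it holds up to a small slack, that the learner knows an upper bound $m$ on the number of matches among $n=Bm$ pairs, and that the precision constraint may be missed by $\varepsilon m$ matches. Fix a small $\varepsilon$, the package size, and the number $d\ge2$ of similarity dimensions. The worst-case label complexity is then $\Theta(\log^{d-1}B)$ for conjunctions and monotone DNFs, and $\Theta(\log^dB)$ for threshold formulas of size at least $2d+1$. The upper bounds use a filter built without labels, followed by one batch of sampling. The lower bounds hold for adaptive algorithms. When $d$ grows, conjunctions can be learned with $B^{o(1)}$ labels exactly when $d=o(\log B)$. Monotone linear classifiers behave differently: $O(\log B)$ labels suffice for $d=2$, but $\Omega(B)$ are needed for $d\ge3$ at any positive slack.

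**Keywords:** Record Matching, Active Learning, Class Imbalance

## 1. INTRODUCTION

In record matching we are given two tables and must decide which pairs of records describe the same entity. Each pair is summarized by $d$ similarity scores, and a classifier, called a *package*, is learned from pairs labeled by a person. Almost all pairs are non-matches. If two tables have $10^5$ records each and every record has one partner, a labeler who inspects random pairs sees one match in $10^5$. We call this ratio the *imbalance* and denote it by $B$.

Two remedies have been proposed. One is to discard dissimilar pairs with a filter and sample from the rest [4, 5], which leaves open how to choose a safe filter. The other is active learning. Arasu, Götz and Kaushik [2] posed the problem of actively learning the package of largest recall whose precision is at least $\tau$. Their algorithms search a fixed grid and rely on *monotonicity of precision*: a stricter package is at least as precise as a looser one.

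It has remained unclear whether monotonicity overcomes imbalance. The recall guarantee of [2] depends on the number of pairs in a grid cell, which can exceed the number of matches, and no recall guarantee is given for DNFs. Later bounds [3, 14] depend on parameters of the data that can make them no better than uniform sampling.

**Results:** We show that monotonicity reduces the cost of imbalance from linear to polylogarithmic for packages made of thresholds, and we find the exponents. The learner is given an upper bound $m$ on the number of matches and a threshold $\tau\ge1/2$. It must attain the optimal recall, and it may miss the precision constraint by $\varepsilon m$ matches. In the table, $d\ge2$, $\varepsilon\le1/12$, $s$ and $t$ are fixed, and monotonicity holds up to a sufficiently small positive constant slack.

| Packages | Monotonicity assumed for | Labels |
|---|---|---|
| Conjunctions, monotone $s$-term DNFs | conjunctions, or just single thresholds | $\Theta(\log^{d-1}B)$ |
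| Threshold formulas of size $t\ge2d+1$ | conjunctions, or just single thresholds | $\Theta(\log^dB)$ |
| Monotone linear, $d=2$ | monotone linear classifiers | $O(\log B)$ |
| Monotone linear, $d\ge3$ | monotone linear classifiers | $\Theta(B)$ |

Nothing else is assumed about the similarity vectors or the labels. Under monotonicity for conjunctions we also track $d$. For $B\ge\varepsilon^{-8d}$, the label complexity of conjunctions lies between
$$\Big(\frac{c\ln B}{\varepsilon d}\Big)^{d-1}\quad\text{and}\quad\frac1{\varepsilon^2}\Big(\frac{C\ln B}{\varepsilon d}\Big)^{d-1},$$
where $c,C>0$ are absolute constants.

**Filters:** Our upper bounds come from a filter that looks only at the similarity vectors. It keeps $m\cdot\mathrm{polylog}\,B$ pairs, and every package small enough to be precise loses few of its matches to it. In the first two rows of the table, filtering followed by uniform sampling is therefore worst-case optimal up to a constant factor, even among adaptive algorithms.

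**Roadmap:** Section 2 defines the problem and Section 3 discusses monotonicity. Section 4 constructs the filters, and Section 5 turns them into learning algorithms. Section 6 proves the lower bounds. Section 7 reviews related work.

## 2. PRELIMINARIES

The *pool* $P$ is a set of $n$ record pairs, such as the product of two tables or the output of a blocking step. Each $x\in P$ has a known similarity vector $(x_1,\dots,x_d)\in[0,1]^d$, where $d\ge2$, and a fixed hidden label. Different pairs may share a vector. For $A\subseteq P$, let $M(A)$ be the number of matches in $A$, and let $M=M(P)$.

We identify a package $h$ with the set of pairs it accepts. Its precision is $\mathit{Prec}(h)=M(h)/|h|$. Following [2], its recall is $|h|$. Our algorithms also estimate $M(h)$, so they can be used to maximize the number of true matches instead.

### Package Classes

A *single threshold* is a predicate $x_i\ge\theta$. A *conjunction* is a package $O(p)=\{x: x_i\ge p_i\text{ for all }i\}$ with $p\in[0,1]^d$. A *monotone $s$-term DNF* is a union of at most $s$ conjunctions. A *threshold formula of size $t$* combines at most $t$ occurrences of single thresholds using $\wedge,\vee,\neg$; such formulas express decision trees. A *monotone linear classifier* has the form $\sum_iw_ix_i\ge1$ with all $w_i\ge0$. The empty package is always allowed.

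Formulas of size $t$ induce at most $(O(dN))^t$ subsets of any $N$ points, so their VC dimension is $O(t\log(2td))$.

### Problem Formulation

The learner is given $\tau\in[1/2,1]$, $\varepsilon\in(0,1)$, and a number $m$ with $M\le m\le n$. Such an $m$ is available, for instance, when each record has a bounded number of partners. The imbalance is $B=n/m$. Let $\mathrm{OPT}$ be the largest recall of a package in the class with $M(h)\ge\tau|h|$. Note that $\mathrm{OPT}\le2m$.

*Definition 1.* A package $h$ is *$\varepsilon$-optimal* if $|h|\ge\mathrm{OPT}$ and $M(h)\ge\tau|h|-\varepsilon m$.

When $\mathrm{OPT}=\Omega(m)$, an $\varepsilon$-optimal package has precision at least $\tau-O(\varepsilon)$. The *label complexity* of a family of instances is the least number of labels with which an algorithm returns an $\varepsilon$-optimal package with probability at least $2/3$, for every $\tau$ and every instance of imbalance at most $B$.

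## 3. MONOTONICITY OF PRECISION

We say that $h'$ is *nested* in $h$ if every point of $[0,1]^d$ accepted by $h'$ is accepted by $h$. As observed in [2], precision is monotone in aggregate but not pair by pair, so we allow a slack.

*Definition 2.* An instance is *$\delta$-monotone* for a class if, whenever $h'$ is nested in a nonempty $h$ and both belong to the class,
$$M(h')\ge\mathit{Prec}(h)\,|h'|-\delta M .$$

For $\delta=0$ and nonempty $h'$, this says $\mathit{Prec}(h')\ge\mathit{Prec}(h)$. It is the property that the algorithms of [2] use.

*Example 1.* In the conditional independence model of Fellegi and Sunter [8], the odds that a pair in $O(p)$ is a match are proportional to
$$\prod_i\frac{\Pr[x_i\ge p_i\mid\text{match}]}{\Pr[x_i\ge p_i\mid\text{non-match}]}.$$
If every score has a nondecreasing likelihood ratio, each factor is nondecreasing in $p_i$. Precision is then monotone for conjunctions in the population. □

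In [2], this property is presented as a consequence of another one, which we call *dominance monotonicity*: if every point of one region dominates every point of another, the first region is at least as precise. The implication does not hold for all pools. Take a match at $(1,0)$ and a non-match at $(0,1)$. Dominance monotonicity holds, as it does whenever the label is a monotone function of the vector. Yet tightening $O(0,0)$ to $O(0,1)$ lowers the precision from $1/2$ to $0$. Section 6 shows that dominance monotonicity alone leaves the label complexity at $\Omega(B)$.

### Implications for Filtering

Our upper bounds use monotonicity only through the following lemma. It bounds an unknown number of matches by a ratio of known recalls.

**LEMMA 1.** *If $h$ and $h'$ satisfy the inequality of Definition 2 and $|h'|\ge e^{-\gamma}|h|$, then $M(h\setminus h')\le(\gamma+\delta)m$.*

*Proof.* We have $M(h)-M(h')\le M(h)(1-|h'|/|h|)+\delta M\le(\gamma+\delta)m$. □

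*Definition 3.* A set $Z\subseteq P$ is an *$\eta$-filter* for a class if $M(h\setminus Z)\le\eta m$ for every $h$ in the class with $|h|\le2m$.

A filter may discard many matches in total. It only has to keep most of the matches of each package that is small enough to be precise.

## 4. ALGORITHMS

We need two operations on a nonempty set $A\subseteq P$. Let $i$ be a dimension and let $z\ge0$.

- $\mathit{Cut}(A,i,z)$ is the largest set $\{x\in A:x_i\ge\theta\}$, $\theta\in\mathbb R$, with at most $e^{-z}|A|$ pairs. It may be empty.
- $\mathit{Val}(A,i,z)$ is the $\lceil e^{-z}|A|\rceil$-th largest value of $x_i$ in $A$, counted with multiplicity. At least $e^{-z}|A|$ pairs of $A$ reach this value, and fewer than $e^{-z}|A|$ exceed it.

Throughout this section, $g$ is a positive integer that sets the resolution.

### 4.1 Conjunctions and Monotone DNFs

We cover the matches of an unknown small conjunction by conjunctions from a short list. Rounding thresholds down is unsafe, because it can admit a huge number of non-matches. Rounding them up can lose matches, but Lemma 1 limits the loss.

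Algorithm 1 uses both directions. It rounds down coarsely to locate the conjunction one dimension at a time, so that all dimensions share one budget of about $\ln B$. It then rounds up finely. The fine resolution may differ from match to match, which avoids paying for resolution $1/(gd)$ in every dimension.

**Algorithm 1** BUILDFILTER

```
Inputs: pool P; bound m; resolution g
1: k ← d−1;  λ ← ⌊ln(gB)⌋;  Z ← ∅
2: for all integers ℓ_1,…,ℓ_k ≥ 0 with sum ≤ λ do
3:    A_1 ← P;  A_{i+1} ← Cut(A_i, i, ℓ_i) for i = 1,…,k
      (skip this choice of ℓ if some A_i is empty)
4:    for all integers j_1,…,j_k ≥ 0 with sum ≤ k do
5:       for all z_1,…,z_k, with z_i ∈ [ℓ_i, ℓ_i+1] a multiple of 2^(−j_i)/g do
6:          q_i ← Val(A_i, i, z_i) for i = 1,…,k
7:          add to Z the largest O(q_1,…,q_k,θ) with at most 2m pairs, if any
8: output Z
```

**THEOREM 1.** *With $k=d-1$ and $\lambda=\lfloor\ln(gB)\rfloor$, the output of BUILDFILTER satisfies*
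$$|Z|\le2m\binom{\lambda+k}{k}(8g+8)^k .$$
*If the instance is $\delta$-monotone for conjunctions, then $Z$ is a $(2/g+k\delta)$-filter for conjunctions.*

*If the instance is $\delta$-monotone only for single thresholds, a variant gives the same guarantee with $(\lambda+1)^k$ in place of the binomial coefficient.*

*Proof.* Line 2 has $\binom{\lambda+k}k$ choices, and line 4 has $\binom{2k}k\le4^k$. Line 5 has $\prod_i(g2^{j_i}+1)\le2^k(g+1)^k$. This gives the size bound.

Fix $h=O(p)$ with $|h|\le2m$. We may assume $|h|\ge m/g$, since otherwise $h$ has fewer than $m/g$ matches.

*Locating $h$.* Starting from $A_1=P$, define for $i=1,\dots,k$
$$E_i=\{x\in A_i:x_i\ge p_i\},\qquad y_i=\ln\frac{|A_i|}{|E_i|},\qquad \ell_i=\lfloor y_i\rfloor,\qquad A_{i+1}=\mathit{Cut}(A_i,i,\ell_i).$$
Since $|E_i|\le e^{-\ell_i}|A_i|$, induction gives $h\subseteq E_i\subseteq A_{i+1}$. Hence $m/g\le|A_{k+1}|\le ne^{-\sum\ell_i}$. So $\sum\ell_i\le\lambda$, and line 2 visits this sequence.

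*Rounding one threshold.* For $0\le j\le k$, let $z_i^j$ be the least multiple of $2^{-j}/g$ that is at least $y_i$. It lies in $[\ell_i,\ell_i+1]$. Put $q_i^j=\mathit{Val}(A_i,i,z_i^j)$.

The integer $|E_i|$ is at least $e^{-z_i^j}|A_i|$, so $q_i^j\ge p_i$. Thus $\{x\in A_i:x_i\ge q_i^j\}$ is a conjunction nested in the conjunction $E_i$. Its size is at least $e^{-z_i^j}|A_i|\ge e^{-2^{-j}/g}|E_i|$. As $h\subseteq E_i$, Lemma 1 gives
$$M(\{x\in h:x_i<q_i^j\})\le(2^{-j}/g+\delta)m.\tag{1}$$

*Choosing resolutions.* For a match $x\in h$, let $j_i(x)$ be the least $j\le k$ with $x_i\ge q_i^j$, or $k+1$ if there is none. Summing (1) over $j=0,\dots,k$ gives
$$\sum_xj_i(x)\le(2/g+(k+1)\delta)m .$$
Now sum over the $k$ dimensions and apply Markov's inequality. At most $(2/g+k\delta)m$ matches of $h$ have $\sum_ij_i(x)\ge k+1$.

For any other match $x\in h$, lines 4 and 5 visit $j_i=j_i(x)$ and $z_i=z_i^{j_i(x)}$. The resulting thresholds satisfy $p_i\le q_i\le x_i$. So $O(q_1,\dots,q_k,p_d)$ contains $x$, and it has at most $2m$ pairs because it lies inside $h$. Line 7 adds a superset of it, and hence $x\in Z$.

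For the variant, take $A_i=P$ for all $i$ and let each $\ell_i$ range over $0,\dots,\lambda$. We still have $h\subseteq E_i$, so $y_i\le\ln(gB)$. Inequality (1) now uses only single thresholds, and the rest of the proof is unchanged. □

Every term of a DNF with at most $2m$ pairs has at most $2m$ pairs itself. The same $Z$ is therefore an $s(2/g+k\delta)$-filter for monotone $s$-term DNFs.

### 4.2 Threshold Formulas

Let $G=\lceil g\ln(gB)\rceil+1$. On axis $i$, mark the values $\mathit{Val}(P,i,j/g)$ for $0\le j<G$. Call the maximal unmarked intervals *gaps*.

**LEMMA 2.** *If the instance is $\delta$-monotone for single thresholds with $\theta>0$, then at most $(1/g+\delta)m$ matches have $x_i$ in any one gap.*

*Proof.* No pair lies below the first mark, and fewer than $m/g$ lie above the last. Any other gap lies between $v=\mathit{Val}(P,i,j/g)$ and $v'=\mathit{Val}(P,i,(j+1)/g)>v$ for some $j$. On the finite pool, $\{x_i>v\}$ is a single threshold with $0<\theta\le v'$, and it has fewer than $e^{-j/g}n$ pairs. The set $\{x_i\ge v'\}$ has at least $e^{-(j+1)/g}n$ pairs. Apply Lemma 1. □

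**THEOREM 2.** *Under the hypothesis of Lemma 2, one can construct without labels a $t(1/g+\delta)$-filter for threshold formulas of size $t$ that has at most $2m(2G)^d$ pairs.*

*Proof.* A *cell* is obtained by choosing a mark or a gap on each axis. At most $(2G)^d$ cells contain pairs. Let $Z$ be the union of the cells with at most $2m$ pairs.

Consider a formula $h$ with $|h|\le2m$. Each of its predicates splits at most one gap. If $x\in h$ lies in none of these at most $t$ gaps, then its whole cell lies in $h$, and so $x\in Z$. Lemma 2 bounds the number of remaining matches. □

### 4.3 Linear Classifiers in Two Dimensions

Single thresholds with $\theta>0$ are monotone linear classifiers. Hence $\delta$-monotonicity for monotone linear classifiers implies the hypothesis of Lemma 2.

**THEOREM 3.** *Let $d=2$. Under the hypothesis of Lemma 2, one can construct without labels a $(1/g+\delta)$-filter for monotone linear classifiers that has at most $2m(G+1)$ pairs.*

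*Proof.* Consider only classifiers with at most $2m$ pairs. Those with $w_2=0$ form a chain, and we put the largest into $Z$. The others have the form $x_2\ge f(x_1)$ with $f$ affine. They define finitely many subsets of $P$, and we fix one $f$ for each subset. For each mark $v$ on axis 1, let $f_v$ minimize $f(v)$ among these functions, and add its subset to $Z$.

Let $h$ be represented by $f$. The affine function $f-f_v$ is nonnegative at $v$, so it is nonnegative on $(-\infty,v]$ or on $[v,\infty)$. The pairs of $h$ on that side belong to $Z$. Thus $h\setminus Z$ lies strictly on one side of every mark, which places it within one gap. Apply Lemma 2. □

## 5. ESTIMATING PRECISION

Given $Z$, we label $N$ pairs drawn independently and uniformly from $Z$. We set
$$\widehat M(h)=\frac{|Z|}{N}\cdot\#\{\text{draws that are matches in }h\},$$
with $\widehat M=0$ if $Z$ is empty. We output the largest package $h$ with $|h|\le2m$ and $\widehat M(h)\ge\tau|h|-\varepsilon m/2$.

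**LEMMA 3.** *Let $Z$ be an $(\varepsilon/4)$-filter for a class of VC dimension at most $v$, where $v\ge1$. Let $N=\lceil C_0v|Z|/(\varepsilon^2m)\rceil$ for a sufficiently large absolute constant $C_0$. With probability at least $9/10$, every $h$ with $|h|\le2m$ satisfies $|\widehat M(h)-M(h)|\le\varepsilon m/2$, and the output is $\varepsilon$-optimal.*

*Proof.* We use the uniform law of large numbers [15, Theorem 8.3.23]. For $Y$ independent draws from a distribution and a class of VC dimension at most $v$, the largest deviation of a set's count from its mean has expectation $O(\sqrt{vY})$.

Let $Y$ be the number of draws that are matches. Given $Y$, these draws are independent and uniform over the matches in $Z$. Also $\mathbb EY\le Nm/|Z|$ and $\mathbb E|Y-\mathbb EY|\le\sqrt{\mathbb EY}$. Hence
$$\mathbb E\sup_h|\widehat M(h)-M(h\cap Z)|=\frac{|Z|}N\,O\big(\sqrt{v\,\mathbb EY}\big)=O\big(\sqrt{vm|Z|/N}\big).$$
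For large $C_0$, Markov's inequality bounds the supremum by $\varepsilon m/4$ with probability $9/10$. Together with the filter property, this proves the first claim.

The optimal package then passes the test, so the output is at least as large. Any package that passes has $M(h)\ge\tau|h|-\varepsilon m$. □

The last step needs only $M(h)\ge M(h\cap Z)$. The precision guarantee therefore survives when monotonicity fails, and only recall is at risk.

**THEOREM 4.** *An $\varepsilon$-optimal package can be found with probability $9/10$ from one batch of labels, of the following size.*

1. *For monotone $s$-term DNFs, if the instance is $\delta$-monotone for conjunctions with $\delta\le\varepsilon/(8sd)$:*
$$\frac{s\log(2s)}{\varepsilon^2}\left[\frac{Cs}{\varepsilon}\Big(1+\frac{\ln(sB/\varepsilon)}d\Big)\right]^{d-1},$$
*where $C$ is an absolute constant. Under $\delta$-monotonicity for single thresholds only, the bound holds without the division by $d$.*
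2. *For threshold formulas of size $t$, under the hypothesis of Lemma 2 with $\delta\le\varepsilon/(8t)$: $O(\log^d(2B))$, for fixed $d,t,\varepsilon$.*
3. *For monotone linear classifiers with $d=2$, under the hypothesis of Lemma 2 with $\delta\le\varepsilon/8$: $O(\varepsilon^{-3}\log(2B/\varepsilon))$.*
4. *For monotone linear classifiers on any instance: $O(dB/\varepsilon^2)$.*

*Proof.* Apply Lemma 3. In part 1, use Theorem 1 with $g=\lceil16s/\varepsilon\rceil$, the bound $\binom{\lambda+k}k\le(e(1+\lambda/k))^k$, and $v=O(sd\log(2sd))$. Factors polynomial in $d$ are absorbed into $C^{d-1}$. In part 2, use Theorem 2 with $g=\lceil8t/\varepsilon\rceil$. In part 3, use Theorem 3 with $g=\lceil8/\varepsilon\rceil$. In part 4, use $Z=P$. Linear classifiers have $v\le d+1$. □

**Short terms:** The conjunctions learned in [2] typically use two or three dimensions. If each term uses at most $w\ge2$ dimensions, we can take the union of the filters for all $\binom dw$ projections. For fixed $s,w,\varepsilon$, part 1 then needs $O(d^w\log d\cdot\log^{w-1}(2B))$ labels, which is polynomial in $d$.

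**Unknown $m$:** Suppose we know only that $\mathrm{OPT}\ge\rho M>0$. Try $m=n/2^j$ for $j=0,1,\dots$, and stop when the output has at least $\rho m/2$ pairs. In round $j$, use the median of $O(\log(j+2))$ independent estimates, so that the round fails with probability at most $1/(10(j+1)^2)$.

If no round fails, we stop no later than the round with $M\le m<2M$. The output then has recall at least $\mathrm{OPT}$ and precision at least $\tau-2\varepsilon/\rho$. The number of labels grows by a factor $O(\log B\log\log B)$, where now $B=n/M$.

## 6. LOWER BOUNDS

In this section $\varepsilon\le1/12$, $\tau=1$ and $m=M$. The bounds hold for adaptive randomized algorithms that may output any subset of the pool.

Each construction has a *top set* of $T$ pairs at $(1,\dots,1)$ and $K$ further disjoint *groups* of $u$ pairs. The matches are the top set and one hidden group, so $m=T+u$. The following argument is standard (compare [7]). The work lies in making the instances monotone.

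**LEMMA 4.** *Suppose that $u>2\varepsilon m$ and that, for each choice of the hidden group, the set of matches is a package in the class. Then at least $2K/3-1$ labels are needed.*

*Proof.* Here $\mathrm{OPT}=m$, so an $\varepsilon$-optimal output contains at most $\varepsilon m$ non-matches and misses at most $\varepsilon m$ matches. It contains more than half of the hidden group and less than half of any other group. No output is therefore correct for two choices.

Fix the random bits of an algorithm that uses at most $Q$ labels, and answer "non-match" outside the top set. This run touches at most $Q$ groups, and it is the true run for every untouched group. The algorithm thus succeeds on at most $Q+1$ choices. Averaging over the random bits gives $(Q+1)/K\ge2/3$. □

For example, take $T=3$ and $u=1$, and place the groups at distinct points of the line $x_1+x_2=1$. The matches form a conjunction, so dominance monotonicity holds. Lemma 4 shows that $\Omega(B)$ labels are still needed.

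### 6.1 Conjunctions and Monotone DNFs

**THEOREM 5.** *Let $B\ge\varepsilon^{-8d}$. At least $\frac13\big(\frac{\ln B}{11\varepsilon d}\big)^{d-1}$ labels are needed to learn conjunctions or monotone DNFs. This holds even when the matches form a conjunction and the instance is $0$-monotone for conjunctions.*

*Proof.* Let $r=\lfloor1/(4\varepsilon)\rfloor\ge3$ and $\gamma=1/r$, so that $4\varepsilon\le\gamma\le16\varepsilon/3$. Put $L=\lfloor\ln B/(2\gamma)\rfloor$, $u=r^L$ and $T=ru$. Then $u>2\varepsilon m$.

Scale the cube to $[0,L+1]^d$. For a nonnegative integer vector $a$, call $L-\sum_ia_i$ its *depth*. At every such $a$ of depth $j\ge0$, place $f_j=u(1+\gamma)^j$ pairs; this number is an integer. The groups are the locations of depth $0$. If $a$ is the hidden one, the matches are exactly $O(a)$.

*Monotonicity.* By rounding up, it suffices to consider integer thresholds $p$. If $p$ has depth $j$, then $O(p)$ has
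$$N_j=T+\sum_{i=0}^j\binom{j-i+d-1}{d-1}f_i\tag{2}$$
pairs, where the sum is empty for $j<0$. For $j\ge0$, the terms with $i\ge1$ add up to $(1+\gamma)(N_{j-1}-T)$, and the term $i=0$ is at least $f_0=\gamma T$. Hence
$$N_j\ge(1+\gamma)N_{j-1}\qquad(0\le j\le L).\tag{3}$$

Let $O(q)$ be nested in $O(p)$. Both contain the top set. If they contain the same matches, precision does not fall. Otherwise the hidden group is lost, so $p$ has some depth $j\ge0$ and $q$ has smaller depth. By (3),
$$\mathit{Prec}(O(p))=\frac{(1+\gamma)T}{N_j}\le\frac T{N_{j-1}}\le\mathit{Prec}(O(q)).$$

*Imbalance.* There are $\binom{L+d}d$ locations, so $n/m\le\binom{L+d}de^{\gamma L}\le\binom{L+d}d\sqrt B$. Let $y=(\ln B)/d\ge8\ln(1/\varepsilon)>16$. Then
$$\frac1d\ln\binom{L+d}d\le1+\ln\Big(1+\frac y{8\varepsilon}\Big)\le1+\ln y+\ln\frac1\varepsilon\le\frac y2 .$$
Thus $n/m\le B$.

Finally,
$$K=\binom{L+d-1}{d-1}\ge\Big(\frac{L+1}{d}\Big)^{d-1}\ge\Big(\frac{\ln B}{11\varepsilon d}\Big)^{d-1}\ge3,$$
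and Lemma 4 gives at least $K/3$ labels. □

Together with Theorem 4, this proves the two-sided bound in the introduction. It also locates the dimension at which the label cost becomes polynomial in $B$.

**COROLLARY 1.** *Fix $\varepsilon\le1/12$, let $d$ depend on $B$, and let $0\le\delta\le\varepsilon/(8d)$. On instances that are $\delta$-monotone for conjunctions, the label complexity of conjunctions is $B^{o(1)}$ if and only if $d=o(\log B)$.*

*Proof.* By Theorem 4, the logarithm of the label complexity is $O(d\log(2+(\log B)/d))$. This is $o(\log B)$ when $d=o(\log B)$.

Otherwise $d\ge a\ln B$ along an unbounded sequence of $B$, for some constant $0<a\le1/(8\ln(1/\varepsilon))$. Apply Theorem 5 in $\lfloor a\ln B\rfloor$ dimensions and set the other coordinates to zero. The base of the power exceeds $2$, so the bound is $B^{\Omega(1)}$. □

### 6.2 Threshold Formulas

Negation lets a package isolate locations at any depth, and this costs one more logarithm.

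**THEOREM 6.** *For fixed $d$ and $\varepsilon$, threshold formulas of size $t\ge2d+1$ need $\Omega(\log^dB)$ labels, even on instances that are $0$-monotone for conjunctions.*

*Proof.* Repeat the previous construction with $L=\lfloor\ln B/(6\gamma)\rfloor$ and different multiplicities. Let $f'_j=3u(1+3\gamma)^j$. Set $f_j=f'_j$ for even $j$ and $f_j=u$ for odd $j$.

The groups are now the $\Omega(L^d)$ locations of odd depth. One location is isolated by $2d$ predicates, and the top set by one more. For large $B$, the imbalance is at most $3\binom{L+d}d\sqrt B\le B$.

It remains to prove (3), from which monotonicity follows as before. Define $N'_j$ by (2) using $f'$. Since $f'_0=3\gamma T$, the earlier argument gives
$$N'_j-N'_{j-1}\ge3\gamma N'_{j-1}\ge3\gamma N_{j-1}.$$
By Pascal's rule, $N_j-N_{j-1}=\sum_{i\le j}c_{j-i}f_i$, where $c_l=\binom{l+d-2}{d-2}$ is nondecreasing in $l$. The same identity holds for $N'$ and $f'$. For odd $i$ we have $c_{j-i}f'_i\le2c_{j-i+1}f_{i-1}$, because $3\gamma\le1$. Therefore $N'_j-N'_{j-1}\le3(N_j-N_{j-1})$, and (3) follows. □

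Unlike our other hard instances, these do not satisfy dominance monotonicity.

### 6.3 Linear Classifiers

In [2], linear classifiers are handled by a reduction to conjunctions, with error measured by volume. When error is measured in matches, the two classes are exponentially far apart. Our construction repeats one cone at many scales, so that a moving plane removes the hidden matches and the surrounding non-matches at comparable rates.

**THEOREM 7.** *For every $d\ge3$ and $\delta>0$, monotone linear classifiers need $\Omega(B)$ labels, with an absolute implied constant. This holds even when the matches form a monotone linear classifier and the instance is $\delta$-monotone for that class.*

*Proof.* It suffices to treat $d=3$, setting any further coordinates to zero. Let $B\ge3$, $K=\lfloor2B-3/2\rfloor\ge3$ and $J=\lceil2/\delta\rceil$.

*The pool.* Let $c$ be the center of the cube. Let $e_0=(1,1,1)/\sqrt3$, and extend it to an orthonormal basis $e_0,e_1,e_2$. Define $KJ$ *directions*
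$$v_i=\cos\varphi_i\,e_1+\sin\varphi_i\,e_2-\tfrac14e_0,\qquad\varphi_i=2\pi i/(KJ).$$
They lie on a circle in a plane that misses the origin, so any three are linearly independent. By compactness there is $\alpha\in(0,1/2]$ such that every unit vector $w$ has $|w\cdot v_i|\ge\alpha$ for all but at most two $i$. Put $\zeta=\alpha/32$.

For $j=1,\dots,J$, *level $j$* consists of one pair at each point $c+\zeta^jv_i$, together with $KJ$ *filler* pairs at $c-\zeta^je_0$. Split the directions into $K$ runs of $J$ consecutive ones. A group consists of the pairs in the directions of one run, over all levels. Thus $u=J^2$. With $T=3J^2$ we get $m=4J^2$, $u>2\varepsilon m$, and $n/m=(2K+3)/4\le B$.

*The matches form a linear classifier.* Let $\psi$ be the middle angle of the hidden run, and set
$$w^*=e_0+\frac{\cos\psi\,e_1+\sin\psi\,e_2}{4\cos(\pi/K)} .$$
The second term has norm at most $1/2$, so all entries of $w^*$ are positive. We have $w^*\cdot v_i\ge0$ exactly when $\varphi_i$ is within $\pi/K$ of $\psi$, that is, on the hidden run. The classifier $w^*\cdot(x-c)\ge0$ also accepts the top set and rejects the fillers. Lemma 4 now gives the bound, once monotonicity is verified.

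*Nested classifiers are nearly parallel.* Let $h'$ be nested in $h$. We may assume that $h'$ is nonempty, so both contain the top set. Write them as $b+w\cdot(x-c)\ge0$ and $b'+w'\cdot(x-c)\ge0$, with nonnegative unit vectors $w,w'$.

All levels lie within distance $2\zeta$ of $c$. If $|b|>2\zeta$, replacing $w$ by $w'$ does not change $h$ on the levels, and we do so. Otherwise, if $|b'|>2\zeta$, we replace $w'$ by $w$. In the remaining case we have $\|w-w'\|\le8\zeta$, since otherwise the point
$$c+\frac{w'-w}{2\|w'-w\|}$$
of the cube would be accepted by $h'$ and rejected by $h$. So in all cases $\|w-w'\|\le\alpha/4$.

*Types of levels.* Call direction $i$ *exceptional* if $|w'\cdot v_i|<\alpha$. There are at most two of these. For every other direction $v_i$, and for $-e_0$, the products with $w$ and $w'$ have the same sign and have absolute values in $[\alpha/2,2]$. The sign is negative for $-e_0$. Let $\Gamma$ be the set of non-exceptional directions with positive sign.

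Ignoring exceptional directions, $h$ behaves as follows on level $j$.

- If $|b|>2\zeta^j$, it accepts everything or nothing, according to the sign of $b$.
- If $|b|<\alpha\zeta^j/2$, it accepts exactly the directions in $\Gamma$.

The intervals $[\alpha\zeta^j/2,2\zeta^j]$ are disjoint, so at most one level falls under neither case. The same description holds for $h'$ with $b'$.

*Counting lost matches.* Set aside the exceptional directions and the at most two levels just mentioned. They contain at most $4J$ matches. On each other level, what remains of $h\setminus h'$ is empty or is of one of two kinds.

(a) It contains all $KJ$ fillers and at most $J$ matches. Its precision is then at most $1/K\le T/n\le\mathit{Prec}(h')$.

(b) It consists of the directions in $\Gamma$, and $h'$ accepts nothing on the level. Then $b'<0$, so outside the top set $h'$ accepts only pairs in $\Gamma$ or in exceptional directions.

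Suppose that kind (b) occurs. Let $\Gamma$ contain $a\le J$ hidden directions, and let $y$ be the number of levels with $|b'|<\alpha\zeta^j/2$. Then
$$M(h')\ge T+ya,\qquad|h'|\le T+(y+1)|\Gamma|+2J .$$
Since $M(h')\ge3J^2$, it follows that
$$\frac a{|\Gamma|}\,|h'|\le M(h')+3J\le(1+1/J)M(h').$$
So the parts of kind (b) have precision at most $(1+1/J)\mathit{Prec}(h')$. They hold at most $J^2$ matches in total. Their number of matches therefore exceeds $\mathit{Prec}(h')$ times their size by at most $J$.

Altogether $M(h\setminus h')\le\mathit{Prec}(h')|h\setminus h'|+5J$, and so $M(h)\le\mathit{Prec}(h')|h|+5J$. Multiplying by $|h'|/|h|\le1$ gives
$$\mathit{Prec}(h)|h'|\le M(h')+5J\le M(h')+\delta M.\qquad\square$$

## 7. RELATED WORK

The problem, the package classes and the idea of exploiting monotone precision are due to Arasu, Götz and Kaushik [2]. They count calls to precision and recall oracles on a fixed grid, whereas we count labels and compete with every package in the class. Bellare et al. [3] drop monotonicity and reduce the problem to active learning under classification loss. Their label cost is inherited from that learner.

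A second line of work characterizes active learning by parameters of the class or the pool. Dasgupta [7] used hidden-group examples to show that active learning need not help. Hanneke and Yang [9] express this through the star number, which is infinite for conjunctions when $d\ge2$. Tao [14] learns a monotone classifier with error within a factor $1+\varepsilon$ of the optimum, using $\tilde O(w/\varepsilon^2)$ labels on a pool of dominance width $w$. That result covers all monotone classifiers and needs no assumption on the labels. However, $w$ can be nearly $n$ even on $0$-monotone instances in the plane: put the matches at $(1,1)$ and the non-matches on an antichain. We know of no earlier bound polylogarithmic in $B$ that uses only monotonicity of precision.

A third line selects candidates before labeling. Filters followed by sampling appear as heuristics in [4, 5]. Anthony and Salehzadeh Nobari [1] audit the coverage of a candidate generator using labels. Statistical guarantees for thresholds on a proxy score are given in [11, 12].

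Among our tools, geometrically spaced ranks are familiar from biased quantile summaries [6]. Exact monotonicity for conjunctions is the weak multivariate hazard rate order [10] between the pool and the matches. Approximating ranges from inside by a fixed family is the idea behind Mnets [13]. There the loss is measured in the known points, and the family can require size $\Omega(B)$. We measure the loss in the unknown matches.

## 8. CONCLUSION

For threshold packages of fixed size in fixed dimension, monotonicity of precision makes the label cost of class imbalance polylogarithmic. A filter built without labels attains the optimal exponent. The cost for conjunctions becomes polynomial once $d$ is proportional to $\log B$. For linear classifiers with positive slack, it is already linear in three dimensions.

Our bounds concern labels, and we have not optimized constants or running time. The exact dependence on $\varepsilon$ and on the package size remains open.
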